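\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}
\title[Talagrand's inequality from a hereditary gap]{Talagrand's inequality for lattice Markov chains with a hereditary spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral gap method of Chatterjee and Ledoux gives exponential tails. We show that for reversible chains made of local moves on $\Z^d$, spectral gaps give Gaussian-type tails. The hypothesis is that the gap stays bounded below when any set of moves is switched off. Under it we prove a modified logarithmic Sobolev inequality for functions with small increments, a Bernstein inequality and, on finite state spaces, Talagrand's convex distance inequality. The constants depend only on the gap, the dimension and the range of the moves. Conservation laws and hard constraints are allowed, and the usual logarithmic Sobolev inequality may fail. For nearest neighbor chains on a line with a fixed finite alphabet, we prove that the gap of the full chain alone implies the Gaussian bounded differences inequality. We give applications to increasing subsequences of biased permutations, to random flags over a finite field, and to strongly biased monotone surfaces.
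\end{abstract}
\maketitle

\section{Introduction}
In their work on random submatrices, Chatterjee and Ledoux \cite{CL} obtain concentration of measure from the spectral gap of a Markov chain. Ng and Walters \cite{NW} develop this into a method for chains that change only a few entries at a time. They point out that it reaches dependent models, such as the asymmetric exclusion process, to which Talagrand's theorem \cite{Tal} for independent variables does not directly apply. The conclusion, however, is much weaker than Talagrand's. For a sum of $n$ bounded terms, the method bounds the probability of a deviation of order $n$ by $e^{-c\sqrt n}$, where independence would give $e^{-cn}$.

We show that this loss can be avoided for reversible chains with local moves on $\Z^d$. We assume that the gap is \emph{hereditary}, meaning that it stays bounded below when any set of moves is switched off. We then prove a modified logarithmic Sobolev inequality for functions that change little under each move (Theorem \ref{main}). It squares the exponent in the Chatterjee--Ledoux bound, up to the point where a linear term takes over (Theorem \ref{bern}). On finite state spaces it gives Talagrand's convex distance inequality, with a constant independent of the number of sites and of the number of states per site (Theorem \ref{tal}). For nearest neighbor chains on a line with a fixed finite alphabet, we obtain the Gaussian bounded differences inequality from the gap of the full chain alone (Theorem \ref{line}).

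The closest earlier results are of two kinds. Bobkov and Ledoux \cite{BL} derive a modified logarithmic Sobolev inequality from a Poincar\'e inequality. They need either the whole gradient to be small or the measure to be a product. Theorem \ref{main} replaces the product structure by locality. On the other side, Stroock and Zegarli\'nski \cite{SZ} show for Gibbs measures with bounded interactions that a gap, uniform in the volume and the boundary condition, implies the full logarithmic Sobolev inequality. Chen, Liu and Vigoda \cite{CLV} allow hard constraints, but assume a lower bound on the conditional marginals. That conclusion is false in our setting, already for the asymmetric exclusion process.

The convex distance inequality is known for uniformly mixing sequences \cite{Sam}, under Dobrushin's condition \cite{Pau}, and for Bernoulli variables conditioned on their sum \cite{AP}. The last case includes the exclusion process with one species. On a line, the polynomial approximations of \cite{AAG}, which also use gaps on subintervals, can be combined with \cite{AM} to give nearly Gaussian bounds in the unweighted Hamming metric. To our knowledge, the convex distance inequality has not previously been derived from gaps and locality alone, even on a line. We give three applications: biased permutations, complete flags over a finite field, and strongly biased monotone surfaces in any dimension.

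\section{Overview of method}
Let $(\Omega,\pi)$ be a probability space and let $V\subset\Z^d$ be finite. Distances in $\Z^d$ are taken in the supremum norm. A \emph{local chain of range $R$}, for an integer $R\geq1$, is a family of Markov kernels $K_x$, $x\in V$, each reversible with respect to $\pi$, such that
$$
K_xK_y=K_yK_x\qquad\text{whenever }|x-y|>R.
$$
We call $K_x$ the move at $x$. The condition holds if each move reads and changes only nearby sites of a configuration. One step of the chain makes the move at a uniformly chosen $x$.

Put $H_x=I-K_x$ and $H_A=\sum_{x\in A}H_x$. Let $E_A$ be the orthogonal projection of $L^2(\pi)$ onto the kernel of $H_A$. It is the conditional expectation given everything that the moves in $A$ leave unchanged. We assume throughout that the chain is ergodic, so that $E_V=\E$. The chain has \emph{hereditary gap} $\gamma\in(0,1]$ if
\begin{equation}\label{gap}
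H_A\geq\gamma\,(I-E_A)
\end{equation}
for every $A\subset V$. On a finite state space this says that the moves in $A$, each run at rate one, have gap at least $\gamma$ on each of their communicating classes.

For a bounded function $f$, define $\Gamma(f)=\sum_x\Gamma_x(f)$ and $\Gamma_+(f)$ by
\begin{align*}
\Gamma_x(f)(\sigma)&=\frac12\int (f(\sigma)-f(\sigma'))^2K_x(\sigma,d\sigma'),\\
\Gamma_+(f)(\sigma)&=\sum_x\int (f(\sigma)-f(\sigma'))_+^2K_x(\sigma,d\sigma').
\end{align*}
Then $\langle f,H_xf\rangle=\E\,\Gamma_x(f)$ and $\Gamma_+(f)\leq2\Gamma(f)$. Let $b(f)$ be the essential supremum of $|f(\sigma)-f(\sigma')|$ over single moves. The chain has spectral gap at least $\gamma/|V|$, and the squared triple norm of \cite{CL,NW} is $\|\Gamma(f)\|_\infty/|V|$. Their method therefore gives
\begin{equation}\label{old}
\Prob(f\geq\E f+r)\leq3\exp\left(-\frac12\sqrt{\frac{\gamma r^2}{\|\Gamma(f)\|_\infty}}\right).
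\end{equation}

The proof of \eqref{old} applies the Poincar\'e inequality to $e^{tf}$. It needs $t^2\Gamma(f)/\gamma$ to be small, and $\Gamma(f)$ is a sum over all of $V$. We will need this smallness only on cubes of side about $\gamma^{-1/2}$. As in the martingale method of Lu and Yau \cite{LY}, we split
$$
\Ent(e^f)=\E(fe^f)-\E e^f\log\E e^f
$$
into one term for each cube. The difficulty is that one site can have an arbitrarily large effect on a conditional expectation of $e^f$, so these terms have no pointwise bound. We estimate them in $L^2$ instead. The effect of one cube is at most a local energy, plus a small multiple of the effects of nearby cubes in a system with more moves switched off. An induction on the set of remaining moves, similar to the one in the Lov\'asz local lemma, closes the estimate.

\section{Local chains with a hereditary gap}
In this section $C$ and $c$ denote positive constants that depend only on $d$ and $R$.

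\begin{thm}\label{main}
Consider a local chain of range $R$ on a finite subset of $\Z^d$, with hereditary gap $\gamma$. There are $C$ and $c\leq1$ such that, with $\delta=c\gamma^{(d+2)/4}$, every bounded $f$ with $b(f)\leq\delta$ satisfies
$$
\Ent(e^f)\leq\frac C\gamma\,\E\big(\Gamma(f)e^f\big).
$$
\end{thm}

The proof uses two lemmas. The first is a known consequence of the detectability lemma \cite{AALV,AAV,GH}. We include the argument to show that it needs only the commutation of distant moves.

\begin{lem}\label{overlap}
Let $A,B\subset V$ and suppose that \eqref{gap} holds for the set $U=A\cup B$. If $A\setminus B$ and $B\setminus A$ are at distance at least $\ell$, then
$$
\|E_AE_B-E_U\|\leq Ce^{-c\sqrt\gamma\,\ell}.
$$
\end{lem}
\begin{proof}
Write $E_x=E_{\{x\}}$ and $\kappa=(2R+1)^d$. Divide $U$ into $k=(R+1)^d$ layers according to residues modulo $R+1$. The projections in one layer commute. List $U$ layer by layer as $x_1,\dots,x_N$, and let $T=E_{x_N}\cdots E_{x_1}$.

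Take $g$ with $E_Ug=0$, and put $g_0=g$ and $g_j=E_{x_j}g_{j-1}$. The norm of $(I-E_{x_i})g_j$ is zero at $j=i$. Afterwards it can increase only when $|x_j-x_i|\leq R$, and then by at most $\|g_j-g_{j-1}\|$. Since $H_x\leq2(I-E_x)$, we get
$$
\frac\gamma2\|Tg\|^2\leq\sum_i\|(I-E_{x_i})Tg\|^2\leq\kappa^2\sum_j\|g_j-g_{j-1}\|^2=\kappa^2(\|g\|^2-\|Tg\|^2).
$$
So $T^*T$ is the identity on the range of $E_U$, and has spectrum in $[0,1-c\gamma]$ on its orthogonal complement.

A function in the range of $E_B$ is fixed by $E_x$ for every $x\in U$ outside $A\setminus B$. Apply layers to it one after another. By induction, the only projections that act nontrivially in the $i$th layer are those within distance $(i-1)R$ of $A\setminus B$. If $(i-1)R<\ell$, these sites lie in $A$, and their projections are absorbed by $E_A$. Hence $E_A\,p(T^*T)E_B=E_AE_B$ for every polynomial $p$ of degree at most $\ell/(2kR)$ with $p(1)=1$. It follows that
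$$
\|E_AE_B-E_U\|\leq\max_{[0,1-c\gamma]}|p|,
$$
and a rescaled Chebyshev polynomial gives the bound.
\end{proof}

\begin{lem}\label{energy}
Let $f$ be bounded with $b(f)\leq1$, and let $G=E_Ae^f$. If $x$ is at distance more than $R$ from $A$, then
$$
\langle G,H_xG\rangle\leq3\,\E\big(\Gamma_x(f)e^fG\big).
$$
\end{lem}
\begin{proof}
Since $K_x$ commutes with $E_A$, we have $\langle G,H_xG\rangle=\langle G,H_xe^f\rangle$. By the Cauchy--Schwarz inequality,
$$
\langle G,H_xG\rangle^2\leq\E\big(\Gamma_x(G)\,e^f/G\big)\;\E\big(\Gamma_x(e^f)\,G/e^f\big).
$$
The function $\Gamma_x(G)=\frac12(K_x(G^2)-2GK_xG+G^2)$ lies in the range of $E_A$, and $E_A(e^f/G)=1$. The first factor therefore equals $\E\,\Gamma_x(G)=\langle G,H_xG\rangle$. For the second factor, $(e^u-1)^2\leq3u^2$ for $|u|\leq1$ gives $\Gamma_x(e^f)\leq3\Gamma_x(f)e^{2f}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $\E e^f=1$. Let $m=5^d$. Choose an integer $\ell$ with $R\leq\ell\leq C\gamma^{-1/2}$ for which the bound in Lemma \ref{overlap}, call it $\varepsilon$, satisfies $2\varepsilon^2\leq1/(64m)$. Then choose the constant in $\delta$ so that
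$$
\eta:=3(3\ell)^d\delta^2/\gamma\leq1/(64m).
$$
Divide $V$ into cells $Q_z=V\cap(\ell z+[0,\ell)^d)$, $z\in\Z^d$. For a set $W$ of indices, $E_W$ denotes the projection for the union of the corresponding cells. Put
$$
I_z=\frac1\gamma\sum_{x\in Q_z}\E\big(\Gamma_x(f)e^f\big),\qquad J_z=\sum_w2^{-|z-w|}I_w.
$$
We will prove that for every finite $W$ and every $z\in W$,
\begin{equation}\label{step}
\E\,\frac{(E_{W\setminus\{z\}}e^f-E_We^f)^2}{E_We^f}\leq96J_z.
\end{equation}
This implies the theorem. List the indices of the nonempty cells as $z_1,z_2,\dots$, and let $F_j=E_{\{z_1,\dots,z_j\}}e^f$. The sequence starts at $F_0=e^f$ and ends at $1$. Using $\log u\leq u-1$,
$$
\Ent(e^f)=\sum_j\E\Big(F_{j-1}\log\frac{F_{j-1}}{F_j}\Big)\leq\sum_j\E\,\frac{(F_{j-1}-F_j)^2}{F_j}\leq96\sum_jJ_{z_j}\leq C\sum_wI_w.
$$

To prove \eqref{step}, fix $W$, discard the moves outside its cells, and let $F=E_We^f$. Multiplication by $\sqrt F$ is a unitary map from $L^2(F\pi)$ to $L^2(\pi)$ that commutes with all remaining $K_x$ and $E_A$. So reversibility, \eqref{gap} and both lemmas stay valid if we replace $\pi$ by $F\pi$. At the same time we replace $f$ by $f-\log F$. This changes neither the increments of $f$ under the remaining moves nor the measure $e^f\pi$, so the formula for $I_w$, $w\in W$, still holds. We now have $E_We^f=1$.

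For $S\subset W$, define
$$
G_S=E_{W\setminus S}e^f,\qquad D(S)=\|G_S-1\|^2,\qquad\Delta(S,z)=D(S\cup\{z\})-D(S).
$$
If $S\subset S'$, then $D(S')-D(S)=\|G_{S'}-G_S\|^2$ by orthogonality. We claim that for all $S\subset W$ and $z\in W\setminus S$,
\begin{equation}\label{claim}
\Delta(S,z)\leq96J_z+\frac{D(S)}{2m}.
\end{equation}
Since $D(\emptyset)=0$, the case $S=\emptyset$ is \eqref{step}.

We prove \eqref{claim} by downward induction on $S$. Fix $S$ and $z$, and set
$$
U=W\setminus S,\qquad B=\{w\in U:|w-z|\leq1\},\qquad S'=S\cup\{w\in W:|w-z|\leq2\}.
$$
Write $X=D(S')-D(S)$. Since $G_S$ is fixed by $E_U$, $E_B$ and $E_{U\setminus\{z\}}$,
$$
G_{S\cup\{z\}}-G_S=(E_{U\setminus\{z\}}-E_U)(I-E_B)G_{S'}+(E_{U\setminus\{z\}}E_B-E_U)(G_{S'}-G_S).
$$
The operator $E_{U\setminus\{z\}}-E_U$ is an orthogonal projection. The cell $Q_z$ is at distance more than $\ell$ from the cells of $U\setminus B$. Lemma \ref{overlap} therefore gives
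\begin{equation}\label{split}
\Delta(S,z)\leq2\|(I-E_B)G_{S'}\|^2+2\varepsilon^2X.
\end{equation}

The cells of $B$ are at distance more than $R$ from those of $W\setminus S'$. By \eqref{gap} and Lemma \ref{energy},
$$
\|(I-E_B)G_{S'}\|^2\leq\frac3\gamma\sum_{w\in B}\sum_{x\in Q_w}\E\big(\Gamma_x(f)e^fG_{S'}\big).
$$
Here we use $G_{S'}\leq2+(G_{S'}-2)_+$. The constant part contributes at most $6\sum_{w\in B}I_w\leq12J_z$. For the other part, we have $\Gamma_x(f)\leq\delta^2/2$ and
$$
\E\big(e^f(G_{S'}-2)_+\big)=\E\big(G_{S'}(G_{S'}-2)_+\big)\leq D(S').
$$
There are at most $(3\ell)^d$ sites $x$, so this part contributes at most $\eta D(S')/2$. Substituting in \eqref{split},
\begin{equation}\label{one}
\Delta(S,z)\leq24J_z+\frac{D(S)+X}{32m}.
\end{equation}

To bound $X$, pass from $S$ to $S'$ by adding $z$ first and then the other indices $w$, if any, one at a time. There are fewer than $m$ of these later steps. Each starts from a set strictly larger than $S$, so \eqref{claim} applies to it. Since $J_w\leq4J_z$ and $D$ is increasing,
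$$
X\leq\Delta(S,z)+384mJ_z+\tfrac12(D(S)+X).
$$
Thus $X\leq2\Delta(S,z)+768mJ_z+D(S)$, and \eqref{one} becomes
$$
\Delta(S,z)\leq48J_z+\frac{\Delta(S,z)+D(S)}{16m}.
$$
All these quantities are finite because $f$ is bounded, so \eqref{claim} follows.
\end{proof}

The first consequence is a Bernstein inequality. Taking $v=2\|\Gamma(f)\|_\infty$, its quadratic term is, up to a constant, the square of the exponent in \eqref{old}.

\begin{thm}\label{bern}
Consider a local chain with hereditary gap $\gamma$. If $f$ is bounded, $\Gamma_+(f)\leq v$ and $b(f)\leq b$, then for each $r>0$,
$$
\Prob(|f-\E f|\geq r)\leq2\exp\left(-c\min\left\{\frac{\gamma r^2}v,\ \frac{\gamma^{(d+2)/4}\,r}b\right\}\right).
$$
\end{thm}
\begin{proof}
Let $|t|\leq\delta/b$. Write $f$ and $f'$ for the values before and after a move at $x$. By reversibility,
$$
\E\big(\Gamma_x(f)e^{tf}\big)=\tfrac12\E\big((f-f')_+^2(e^{tf}+e^{tf'})\big)\leq2\,\E\big((f-f')_+^2e^{tf}\big).
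$$
With $\psi(t)=\log\E e^{tf}$, Theorem \ref{main} applied to $tf$ gives
\begin{equation}\label{herbst}
t\psi'(t)-\psi(t)\leq\frac{C_1t^2}\gamma\,\frac{\E(\Gamma_+(f)e^{tf})}{\E e^{tf}},
\end{equation}
where $C_1=C_1(d,R)$. Hence $(\psi(t)/t)'\leq C_1v/\gamma$, and $\psi(t)\leq t\E f+C_1vt^2/\gamma$ for both signs of $t$. Markov's inequality with $|t|=\min\{\gamma r/(2C_1v),\delta/b\}$ finishes the proof.
\end{proof}

Now suppose that $\Omega$ is finite. By \emph{local coordinates} we mean finitely many maps $\xi_y$ on $\Omega$, indexed by points $y\in\Z^d$, such that the move at $x$ leaves $\xi_y$ unchanged when $|x-y|>R$. Talagrand's convex distance to a nonempty set $A\subset\Omega$ is
$$
d_T(\sigma,A)=\max_{\alpha\geq0,\ \sum_y\alpha_y^2\leq1}\ \min_{\tau\in A}\ \sum_y\alpha_y\mathbf 1\{\xi_y(\sigma)\neq\xi_y(\tau)\}.
$$

\begin{thm}\label{tal}
Consider a local chain on a finite state space with hereditary gap $\gamma$, and any local coordinates. There is $c=c(d,R)>0$ such that, with $\theta=c\min\{\gamma,\gamma^{(d+2)/4}\}$, every nonempty $A\subset\Omega$ satisfies
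\begin{equation}\label{convex}
\pi(A)\,\E\exp\big(\theta\,d_T(\sigma,A)^2\big)\leq1.
\end{equation}
\end{thm}
\begin{proof}
We use the argument of Boucheron, Lugosi and Massart \cite{BLM}, noting that it needs only small exponents. Let $f=d_T(\cdot,A)^2$ and $\kappa=(2R+1)^d$. By the minimax theorem, $f(\sigma)$ is the minimum of $\sum_y\nu\{\tau:\xi_y(\tau)\neq\xi_y(\sigma)\}^2$ over probability measures $\nu$ on $A$. So $b(f)\leq\kappa$. If $\alpha$ is optimal at $\sigma$, a move at $x$ lowers $d_T$ by at most $\sum_{|y-x|\leq R}\alpha_y$. So $\Gamma_+(f)\leq4\kappa^2f$.

Put $a=4\kappa^2C_1/\gamma$. For $|t|\leq\delta/\kappa$, inequality \eqref{herbst} gives $t\psi'-\psi\leq at^2\psi'$. This says that $(1/t-a)\psi(t)$ is nonincreasing, and its limit at zero is $\E f$. Let $s=\min\{\delta/\kappa,1/a\}$. Taking $t=-s$ and $t=s/4$ gives
$$
\log\pi(A)\leq\psi(-s)\leq-\tfrac s2\E f,\qquad\psi(s/4)\leq\tfrac s3\E f.
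$$
Adding these proves \eqref{convex} with $\theta=s/4$.
\end{proof}

In the applications we check the hypothesis with the following standard criterion.

\begin{lem}[\cite{FNW}]\label{angle}
Suppose that every $K_x$ is a projection, and put $c_{xy}=\|K_xK_y-E_{\{x,y\}}\|$. If $\sum_{y\neq x}c_{xy}\leq1-\gamma$ for all $x$, then the chain has hereditary gap $\gamma$.
\end{lem}
\begin{proof}
Lemma 6.3 of \cite{FNW} gives $H_xH_y+H_yH_x\geq-c_{xy}(H_x+H_y)$ for two orthogonal projections. Summing over pairs in $A$ gives $H_A^2\geq\gamma H_A$, which is \eqref{gap}.
\end{proof}

Note that $c_{xy}=0$ when $K_x$ and $K_y$ commute.

\section{Chains on a line}
On a line with a finite alphabet, we can prove Gaussian concentration without any assumption on proper subsets of the moves. Let $\Omega\subset\{1,\dots,q\}^n$, let $\pi$ be positive on $\Omega$, and let $V=\{1,\dots,n-1\}$. A \emph{nearest neighbor chain} is a local chain on $\Omega$ in which the move at $x$ replaces $(\sigma_x,\sigma_{x+1})$ by a random pair, whose law depends only on $x$ and the old pair. There may be any number of conserved quantities. In this section constants depend only on $q$ and $\gamma$.

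\begin{thm}\label{line}
Consider a nearest neighbor chain with $q$ letters, and suppose only that \eqref{gap} holds for $A=V$. There is $c=c(q,\gamma)>0$ such that, whenever $|f(\sigma)-f(\tau)|\leq\sum_ic_i\mathbf 1\{\sigma_i\neq\tau_i\}$ on $\Omega$ with $c_i\geq0$,
$$
\Prob(|f-\E f|\geq r)\leq2\exp\left(-\frac{c\,r^2}{\sum_ic_i^2}\right)\qquad\text{for all }r>0.
$$
\end{thm}

Suppose that $u$ can be changed only by moves in $M_1$, that $w$ can be changed only by moves in $M_2$, and that these sets are at distance at least $r$. Lemma \ref{overlap}, applied to $V\setminus M_1$ and $V\setminus M_2$, gives
\begin{equation}\label{rho}
|\mathrm{Cov}(u,w)|\leq\rho(r)\|u\|\,\|w\|,\qquad\rho(r)=Ce^{-cr}.
\end{equation}
We take $C\geq1$, so that this also holds for $r=0$.

For an interval $I$ of sites, call two words on $I$ equivalent if they are joined by moves inside $I$, each having positive probability in both directions. By reversibility, every move that occurs in $\Omega$ is of this kind. Let $Y_I$ be the class of the word $\sigma_I$. It can be changed only by the moves that cross an end of $I$. If $I$ is cut into subintervals, their classes determine $Y_I$.

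The next lemma says that an interval has essentially boundedly many classes, however long it is. It is an analogue of the area laws for quantum spin chains in \cite{Has,BH}.

\begin{lem}\label{area}
Let $N(I)$ be the least size of a set that contains $Y_I$ with probability at least $9/10$. Under the hypotheses of Theorem \ref{line}, $N(I)\leq C$ for every interval $I$.
\end{lem}
\begin{proof}
Let $s(\ell)=\max_{|I|\leq\ell}\log N(I)$, and fix $r_0$ with $\rho(r_0)\leq1/20$. Suppose that $|I|\geq2r+2r_0$. Remove $r_0$ sites from each end of $I$ to get $I'$. Cut $I'$ into consecutive intervals $I_1,I_0,I_2$ with $|I_1|=|I_2|=r$. We claim that for a large enough constant $K$,
\begin{equation}\label{rec}
r\geq K(1+\log N(I_0))\quad\Longrightarrow\quad\log N(I)\leq2s(r)+2r_0\log q.
\end{equation}

Choose optimal sets of classes for the three subintervals. From the set for $I_0$, discard the classes of probability less than $1/(10N(I_0))$. With probability at least $6/10$, all three classes lie in their sets. Hence there is a retained class $y$ such that, given $Y_{I_0}=y$, the other two lie in their sets with probability at least $6/10$. Under this conditioning, $Y_{I'}$ lies with probability at least $6/10$ in a set $\mathcal Y$ of at most $N(I_1)N(I_2)$ classes. By \eqref{rho}, removing the conditioning changes this probability by at most $\rho(r)\sqrt{10N(I_0)}$, which is at most $1/10$ for large $K$. So $\Prob(Y_{I'}\in\mathcal Y)\geq1/2$.

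On the event $Y_{I'}\in\mathcal Y$, the class $Y_I$ takes at most $q^{2r_0}|\mathcal Y|$ values. By \eqref{rho} again, these values have unconditional probability at least $1-\sqrt2\rho(r_0)\geq9/10$. This proves \eqref{rec}.

We use \eqref{rec} twice. First take $r=\lfloor(1-\varepsilon)|I|/2\rfloor$. Then $\log N(I_0)\leq(\varepsilon|I|+2)\log q$, so \eqref{rec} applies if $\varepsilon$ is a small constant and $|I|$ exceeds a constant. Thus $s(\ell)\leq2s((1-\varepsilon)\ell/2)+C$ for all $\ell$. Iterating gives $s(\ell)\leq C\ell^\beta$ for a constant $\beta<1$.

Next take $r=\lceil K(1+s(n))\rceil$. Every interval either has length less than $2r+2r_0$ or satisfies the condition in \eqref{rec}. In both cases $\log N(I)\leq Cr^\beta$. So $s(n)\leq C(1+s(n))^\beta$, and $s(n)$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
For $0\leq i\leq n$, let $\cF_i$ be the $\sigma$-algebra of events unchanged by the moves at $x>i$, and $\cG_i$ that of events unchanged by the moves at $x<i$. The $\cF_i$ increase from the trivial algebra to the full one. The letters $\sigma_{\leq i}$ are $\cF_i$-measurable, and the letters $\sigma_{>i}$ are $\cG_i$-measurable. The intersection $\cF_i\cap\cG_i$ is generated by
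$$
X_i=(Y_{[1,i]},Y_{[i+1,n]}).
$$
The moves on the two sides of $i$ commute, so $\E(u|\cF_i)=\E(u|X_i)$ for $\cG_i$-measurable $u$. In particular $(X_i)$ is a Markov chain in the index $i$.

Call $i$ \emph{good} if the value taken by $X_i$ has probability at least $p_0$. By Lemma \ref{area}, we can choose the constant $p_0>0$ so that each $i$ is good with probability at least $7/10$. The indices $0$ and $n$ are always good. If $i$ is good, $j\geq i$ and $u$ is $\cG_j$-measurable, then \eqref{rho} gives
\begin{equation}\label{forget}
|\E(u|\cF_i)-\E u|\leq p_0^{-1/2}\rho(j-i)\|u\|_\infty.
\end{equation}
Fix $r_1$ with $\rho(r_1)\leq1/2$. The transition operator from $X_j$ to $X_{j+r_1}$, restricted at both ends to values that are not good, has $L^2$ norm at most $3/10+1/2$. So $t$ consecutive indices contain no good one with probability at most $Ce^{-ct}$. Conditioning on $\cF_i$ at a good $i$ costs at most a factor $1/p_0$. Hence the distance $T$ from a good $i<n$ to the next good index satisfies
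\begin{equation}\label{return}
\Prob(T>t\,|\,\cF_i)\leq Ce^{-ct}.
\end{equation}

We now stop a martingale at the good indices, following the approach of Dedecker and Gou\"ezel \cite{DG}. By scaling and Markov's inequality, it is enough to prove $\E e^{f-\E f}\leq\exp(C\sum c_i^2)$. Extend $f$ to all words with the same Lipschitz constants. Let $\delta_0$ be a small constant. Fixing the letters at the sites with $c_i>\delta_0$ changes $f$ by at most $\sum c_i^2/\delta_0$. So we may assume that all $c_i\leq\delta_0$.

Let $M_i=\E(f|\cF_i)$ and $N_i=\int f(\sigma_{\leq i},\tau_{>i})\,\pi(d\tau)$. For fixed $\sigma_{\leq i}$, replace $\tau_{i+1},\tau_{i+2},\dots$ in turn by the letter $1$. This writes $f(\sigma_{\leq i},\tau_{>i})$ as a constant plus $\sum_{j>i}u_j(\tau_{\geq j})$, with $|u_j|\leq c_j$. At a good $i$, \eqref{forget} therefore gives
$$
|M_i-N_i|\leq C\sum_{j>i}c_je^{-c(j-i)}.
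$$
Also $|N_{i+t}-N_i|\leq c_{i+1}+\dots+c_{i+t}$. Put
$$
a_i=\max_{1\leq t\leq n-i}\frac{c_{i+1}+\dots+c_{i+t}}t\leq\delta_0.
$$
Since $c_j\leq(j-i)a_i$, these bounds give $|M_{i+T}-M_i|\leq CTa_i$. This increment has conditional mean zero. By \eqref{return}, if $\delta_0$ is small enough,
$$
\E\big(e^{M_{i+T}-M_i}\,|\,\cF_i\big)\leq e^{Ca_i^2}.
$$
Applying this at the successive good indices gives $\E e^{f-\E f}\leq\exp(C\sum_{i<n}a_i^2)$. Finally, $\sum a_i^2\leq C\sum c_i^2$ by the Hardy--Littlewood maximal inequality.
\end{proof}

\section{First Application: Increasing Subsequences of Biased Permutations}
For distinct labels $a,b\in\{1,\dots,n\}$, let $p_{ab}\in(0,1)$ satisfy $p_{ab}+p_{ba}=1$. The move at $x$ takes the labels $a,b$ in positions $x,x+1$ of a permutation and puts $a$ first with probability $p_{ab}$. The moves are projections, and they are reversible for
$$
\pi(\sigma)\propto\prod_{i<j}p_{\sigma_i\sigma_j}.
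$$
See \cite{BMRS} for background. We assume a positive bias and Fill's monotonicity condition:
\begin{equation}\label{fill}
p_{ab}\geq\tfrac12+\varepsilon\quad(a<b),\qquad p_{ac}\geq\max\{p_{ab},p_{bc}\}\quad(a<b<c).
\end{equation}
When $p_{ab}$ is constant for $a<b$, this is the Mallows measure. In that case the labels at most $n/2$ perform the asymmetric exclusion process, and
$$
h_y=2\,\#\{i\leq y:\sigma_i\leq n/2\}-y
$$
is the random walk studied in \cite{NW}. We use the local coordinates $\xi_y=(\sigma_y,h_y)$.

\begin{thm}
Assume \eqref{fill} with $\varepsilon>0$. Then \eqref{convex} holds with $\theta=c_0\varepsilon^2$, where $c_0>0$ is an absolute constant. Let $L$ be the length of the longest nondecreasing subsequence of either $(\sigma_y)$ or $(h_y)$, and let $M$ be a median of $L$. For each $r>0$,
$$
\Prob(|L-M|\geq r)\leq4\exp\left(-\frac{c_0\varepsilon^2r^2}{M+r}\right).
$$
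\end{thm}
\begin{proof}
Fix all positions except $x,x+1,x+2$, and let $a<b<c$ be the three remaining labels. Let $P$ be the $3\times3$ matrix giving the law of the first label given the last, and $Q$ that of the last given the first. For an ordering $(u,v,w)$ we have $P(w,u)=p_{uv}$ and $Q(u,w)=p_{vw}$, and the diagonals vanish. On this class, the squared norm of $K_xK_{x+1}-E_{\{x,x+1\}}$ is the second eigenvalue of $PQ$. With
$$
t=p_{ab}p_{bc}p_{ca}+p_{ba}p_{cb}p_{ac},
$$
direct expansion gives $\det P=\det Q=t$ and $\mathrm{tr}(PQ)=1+2t$. So the eigenvalues of $PQ$ are $1,t,t$. Write $p_{ab},p_{bc},p_{ac}$ as $\frac12+s_1,\frac12+s_2,\frac12+s_3$. By \eqref{fill},
$$
t=\tfrac14+s_1s_2-s_3(s_1+s_2)\leq\tfrac14-\varepsilon^2.
$$
Since $\sqrt{1-4\varepsilon^2}\leq1-2\varepsilon^2$, Lemma \ref{angle} gives hereditary gap $2\varepsilon^2$. Theorem \ref{tal} with $d=R=1$ then gives \eqref{convex}.

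The rest is Talagrand's argument \cite{Tal}. Putting the weight $L^{-1/2}$ on the positions of a longest subsequence shows that $d_T(\sigma,\{L\leq k\})\geq(L-k)/\sqrt L$. Hence for $k\geq0$,
$$
\Prob(L\leq k)\,\Prob(L\geq k+r)\leq\exp\big(-\theta r^2/(k+r)\big).
$$
Take $k=M$ and, if $r\leq M$, also $k=M-r$.
\end{proof}

We understand that the three-label computation also appears in recent work of Greaves and Zhu on Fill's spectral gap conjecture, and we do not claim it as new. For comparison with \cite{NW}, note that their bound for $L$ pairs the gap of the process run at rate one per bond with the triple norm of a single step. On a common clock, their argument gives \eqref{old}, an exponential tail on the scale $\sqrt n/\varepsilon$.

\section{Second Application: Random Flags}
Let $V_1\subset\dots\subset V_n$ be a uniformly random complete flag in $\mathbb F_q^{n+1}$, so that $\dim V_x=x$. We use the subspaces as coordinates. They are strongly dependent. If two flags are conditioned to start with different lines, then under any coupling they agree at $x$ with probability at most $q^{x-1-n}$. They therefore agree in at most one place on average, and the usual coupling bound on martingale differences gives nothing. Concentration on complexes of this kind is studied by Dikstein and Hopkins \cite{DH}.

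\begin{thm}
The uniform measure on complete flags in $\mathbb F_q^{n+1}$ satisfies \eqref{convex} with an absolute constant $\theta>0$, for every $n$ and every prime power $q$.
\end{thm}
\begin{proof}
Put $V_0=0$ and $V_{n+1}=\mathbb F_q^{n+1}$. Let the move at $x$ choose $V_x$ uniformly among the $q+1$ subspaces strictly between $V_{x-1}$ and $V_{x+1}$. These moves are projections and form an ergodic local chain of range one. Given the other subspaces, $(V_x,V_{x+1})$ is a uniform incident point and line in a projective plane of order $q$. The incidence matrix $B$ of the plane satisfies $BB^T=qI+\mathbf 1\mathbf 1^T$. Therefore
$$
c_{x,x+1}=\frac{\sqrt q}{q+1}\leq\frac{\sqrt2}3.
$$
Lemma \ref{angle} gives hereditary gap $1/20$, and Theorem \ref{tal} applies.
\end{proof}

\section{Third Application: Monotone Surfaces}
Let $V\subset\{1,\dots,n\}^d$ meet each line parallel to the first axis in an interval. Let $\Omega$ consist of the $\sigma\in\{0,1\}^V$ with $\sigma_x\geq\sigma_{x+e_i}$ whenever both sites lie in $V$. We think of $\sigma$ as a pile of cubes under a monotone surface, with $V$ describing the floor and the ceiling. Give $\sigma$ a probability proportional to $\prod_x\lambda_x^{\sigma_x}$. Mixing times for such surfaces are studied in \cite{GPR}.

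\begin{thm}
Suppose that $0<\lambda_x\leq\lambda<1/(4d^2)$ for all $x$. There is $c=c(d,\lambda)>0$ such that \eqref{convex} holds with $\theta=c$ in the coordinates $\sigma_x$. Moreover, if adding one cube changes $f$ by at most $1$, then for each $r>0$,
$$
\Prob(|f-\E f|\geq r)\leq2\exp\big(-c\min\{r^2/n^{d-1},\,r\}\big).
$$
\end{thm}
\begin{proof}
Let the move at $x$ resample $\sigma_x$ given the other sites. This chain is ergodic, because any pile can be emptied one cube at a time. Two moves commute unless their sites are of the form $x$ and $y=x+e_i$. For such a pair, fix all other sites. If this forces the value at $x$ or at $y$, the two moves commute on that class. Otherwise $(\sigma_x,\sigma_y)$ takes the values $00,10,11$ with weights $1,\lambda_x,\lambda_x\lambda_y$, and the squared correlation of $\sigma_x$ and $\sigma_y$ is
$$
\frac{\lambda_y}{(1+\lambda_x)(1+\lambda_y)}\leq\lambda.
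$$
So $c_{xy}\leq\sqrt\lambda$, and Lemma \ref{angle} gives hereditary gap $1-2d\sqrt\lambda$. On each line parallel to the first axis, at most one cube can be added and at most one removed. Hence $\Gamma_+(f)\leq2n^{d-1}$. Now apply Theorems \ref{bern} and \ref{tal}.
\end{proof}

For example, take any Hermitian matrix indexed by $V$, and let $f$ count the eigenvalues below a fixed level of its principal submatrix on the occupied sites. By interlacing, adding a cube changes $f$ by at most $1$. So the theorem covers the observable of \cite{CL} when the rows are sampled by a random surface.

\section{Remarks}
The factor $1/\gamma$ in Theorem \ref{main} has the right order whenever $\gamma$ is comparable to the gap of $H_V$. Indeed, applying the theorem to $tf$ and letting $t\to0$ returns the Poincar\'e inequality. Some restriction on $b(f)$ is also necessary. Take the Mallows measure $\pi\propto q^{\mathrm{inv}(\sigma)}$ with $q<1$ fixed, and let $f=\log(1/q)\,\mathrm{inv}(\sigma)$. The tilted measure is uniform, so $\Ent(e^f)/\E e^f$ is of order $n^2$, while $\Gamma(f)=O(n)$. The same example shows that a hereditary gap does not imply a uniform logarithmic Sobolev inequality.

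It is enough to check \eqref{gap} on unions of cubes from a fixed grid, since the moves in each cube can be averaged into one move. The constants then also depend on the side of the cubes. We do not expect the single gap of the full chain to suffice in high dimension. The droplet model of \cite{BM}, discussed further in \cite{Zitt}, suggests that the Ising model with plus boundary conditions can keep its gap while large deviations cost only a surface term.

Two questions are left open. We do not know whether the hypotheses of Theorem \ref{line} imply the convex distance inequality. We also do not know whether Theorem \ref{main} extends to all graphs of bounded degree, since our induction needs the decay in Lemma \ref{overlap} to beat the growth of balls. Mean field chains such as the Kac walk are not covered by these results.

\end{document}
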